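# Strong Backward Determinism as a Normal Form for Linear and Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grammar is strongly backward deterministic if every string is derived from at most one auxiliary symbol, and in at most one way. Sempere and Nagaraja imposed this condition in order to infer linear grammars from skeletons. We ask whether it restricts the languages or only their grammars. With an end marker, we prove that every unambiguous linear language and every deterministic context-free language has such a grammar. In the linear case long productions are unavoidable, and we determine their cost up to a constant factor. The result does not extend to all unambiguous context-free languages: for every $d$ there is one, over a fixed alphabet, such that in each of its grammars some string is derived from more than $d$ auxiliary symbols.

**Keywords:** Formal languages, normal forms, backward determinism, structural information.

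## 1 Introduction

A grammar is *backward deterministic*, or *invertible*, if the right-hand side of a production determines its left-hand side. McNaughton [Mc67] studied this property in parenthesis grammars, and Gray and Harrison [GH72] showed that it is a normal form for context-free grammars. Sakakibara [Sa92] proved that the more restricted *reversible* grammars are still a normal form, and that they can be learned from skeletons.

Following the work of Radhakrishnan and Nagaraja [RN87], Sempere and Nagaraja [SN98] required that the label of a node be determined by its frontier alone. This *strong backward determinism* is the first condition in their definition of Terminal and Structural Distinguishable Linear (TSDL) grammars. It justifies the simplest of inference rules, which gives the same label to nodes with the same frontier. It is natural to ask whether it is a normal form too, that is, whether an unambiguous language can always be given skeletons for which this rule is right. We have not found this question in the literature.

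Some related facts are known. In the strict deterministic grammars of Harrison and Havel [HH73], auxiliary symbols in the same block of a partition generate disjoint languages, but symbols in different blocks need not. In Clark's congruential grammars [Cl10,KK18], symbols with a common string can be merged, but these grammars only cover a restricted class. Kuriyama [Ku14] splits auxiliary symbols according to a finite-state property of their frontiers, which does not separate two symbols that derive the same string. To separate those, the constituents themselves must change.

We call the largest number of auxiliary symbols that derive a common string the *overlap* of a grammar. For languages with an end marker we prove the following.

1. Every linear language has a linear grammar of overlap 1, and unambiguity can be preserved.
2. In the normal form of [SN98], overlap gives a hierarchy which is strict at every level. Starting from $n$ auxiliary symbols, and allowing $\ell\ge 6$ terminals per production, the overlap needed in the worst case is $\Theta(\lceil n/\ell\rceil)$.
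3. Every deterministic context-free language has a strongly backward deterministic grammar.
4. No bound on the overlap suffices for all unambiguous context-free languages, even if ambiguous grammars with arbitrary productions are allowed.

The positive results store information in the length of a constituent. This is reminiscent of the way Crespi Reghizzi and San Pietro [CS12] spread the code of a state along a factor of a string. The last result uses a count of trees in the style of Peierls' argument in percolation.

Section 2 fixes the notation. Section 3 deals with linear languages and section 4 with context-free languages. We close with some open questions.

## 2 Basic definitions and notation

We follow [Ha78] and [SN98]. The empty string is $\lambda$. Languages are nonempty, and grammars $G=(N,\Sigma,P,S)$ are context-free and have no useless symbols. The set of terminal strings derived from $A\in N$ is $L(A)$. A *context* of $A$ is a pair $(u,v)$ of terminal strings with $S\Rightarrow^* uAv$. The *frontier* of a node in a derivation tree is the string at the leaves below it, and a *constituent* is the frontier of an internal node.

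**Definition 1.** *The overlap of $G$ is $\max_{w\in\Sigma^*}|\{A\in N : w\in L(A)\}|$. The grammar is strongly backward deterministic if it is unambiguous and has overlap 1.*

**Definition 2.** *The width of a linear grammar is the largest number of terminals in one production. The grammar is in normal form if its productions have the forms $A\to aB$, $A\to Ba$ and $A\to a$.*

For grammars in normal form, Definition 1 agrees with Definition 8 of [SN98]. By an *unambiguous linear language* we mean one with an unambiguous linear grammar. Apart from the string $\lambda$, every linear grammar can be put in normal form, and this preserves unambiguity.

Definition 1 also applies to the axiom, so it forbids any other auxiliary symbol from deriving a sentence. To remove this side effect we work with languages $L{\dashv}$, where the end marker $\dashv$ is a new symbol. All our counterexamples in sections 3 and 4 have this form too.

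*Example 1.* Lemma 1 of [SN98] states that a TSDL language which contains $u_1wv_1$, $u_2wv_2$ and $u_1zv_1$ also contains $u_2zv_2$. This property is now called substitutability [CE07]. The proof assumes that $w$ is a constituent, and the statement fails without that assumption. The grammar
$$S\to Ab\mid Ac\mid dB,\qquad A\to a,\qquad B\to b$$
is TSDL and generates $ab$, $ac$ and $db$, but not $dc$. So we cannot use that lemma for lower bounds.

We use Ogden's lemma instead, with the positions of one factor marked.

**Lemma 1 ([Og68]).** *Every grammar $G$ has a constant $p_G\ge1$ with the following property. Let $x\in L(A)$, and mark a factor of $x$ of length at least $p_G$. Then $x=x_1x_2x_3x_4x_5$, where $x^{(i)}=x_1x_2^ix_3x_4^ix_5\in L(A)$ for all $i\ge0$, and one of $x_2,x_4$ is nonempty and lies inside the marked factor.*

We call the other one of $x_2,x_4$ the *companion*. We also fix a constant $h_G\ge1$ such that every auxiliary symbol has a context $(u,v)$ with $|uv|\le h_G$.

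## 3 Strong backward determinism in linear languages

### 3.1 A construction with longer productions

We keep only one node out of every $K$ in a derivation. We then enlarge its frontier by a few symbols, whose number tells its label.

**Lemma 2.** *Let $G$ be a linear grammar in normal form with $n$ auxiliary symbols, and let $m\ge1$. Then $L(G){\dashv}$ has a linear grammar $G'$ of width at most $6m$ and overlap at most $\lceil n/m\rceil$. If $G$ is unambiguous, so is $G'$.*

*Proof.* Let $K=3m$. Choose $\chi:N\to\{1,\dots,m\}$ taking each value at most $\lceil n/m\rceil$ times. Besides a new axiom $S'$, the auxiliary symbols of $G'$ are the triples $[p,B,q]$ with $B\in N$, $p,q\in\Sigma^*$ and
$$(|p|,|q|)=(\chi(B),0)\quad\text{or}\quad(|p|,|q|)=(0,m+\chi(B)).$$

For $|uv|\ge K$ we define a sentential form $\langle u,B,v\rangle$. If $|u|\ge m$, write $u=u'p$ with $|p|=\chi(B)$ and take $u'[p,B,\lambda]v$. Otherwise $|v|>2m$, so we write $v=qv'$ with $|q|=m+\chi(B)$ and take $u[\lambda,B,q]v'$. The productions are:

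- $[p,A,q]\to pxq$, if $x\in L(A)$ and $|x|=K$;
- $[p,A,q]\to p\langle u,B,v\rangle q$, if $A\Rightarrow^*uBv$ and $|uv|=K$;
- $S'\to x{\dashv}$, if $x\in L(G)$ and $|x|<2K$;
- $S'\to\langle u,B,v\rangle{\dashv}$, if $S\Rightarrow^*uBv$ and $K\le|uv|<2K$.

The width is at most $2K$. Each step of $G$ produces exactly one terminal, so induction on the length gives
$$L([p,A,q])=\{pxq : x\in L(A),\ K\text{ divides }|x|\}.$$
Hence $L(G')=L(G){\dashv}$.

Let $w\in L([p,A,q])$. Then $|w| \bmod K=|pq|$, and this number determines $\chi(A)$, $|p|$ and $|q|$. The strings $p$ and $q$ can then be read from $w$. So at most $\lceil n/m\rceil$ triples derive $w$. Only $S'$ derives strings containing $\dashv$.

Finally, a string $w{\dashv}$ with $|w|<2K$ has at most one derivation in $G'$. For $|w|\ge 2K$, a derivation of $w{\dashv}$ expands to a derivation of $w$ in $G$. It can be recovered from the latter by looking at the nodes whose frontier length is a multiple of $K$ and at most $|w|-K$. So unambiguity is preserved. □

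We can take $m=n$, and add $S'\to{\dashv}$ if the language contains $\lambda$. This gives our first result.

**Theorem 1.** *If $L$ is linear, then $L{\dashv}$ has a linear grammar of overlap 1. If $L$ is unambiguous linear, then $L{\dashv}$ has a strongly backward deterministic linear grammar.*

### 3.2 The trade-off between overlap and width

We now show that the long productions are necessary.

**Definition 3.** *For $k\ge2$, the language $L_k$ consists of the strings*
$$a^{j+(k-1)t}\;e^m\,\#\,y\;ce^m\;ce^{i_1}\cdots ce^{i_j}\;b^t{\dashv}$$
*with $j,t,m\ge1$, $i_1,\dots,i_j\ge0$ and $y\in\{c,e\}^*$.*

The maximal run of $e$'s after a symbol $c$, possibly empty, is a *block*. We number the blocks $0,1,\dots$ from the right. The *offset* of a string is its number of $a$'s minus $k-1$ times its number of $b$'s. So the offset of a sentence selects a block, which must be as long as the run before $\#$.

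**Lemma 3.** *$L_k$ has an unambiguous grammar in normal form with $k+7$ auxiliary symbols and overlap at most $k$.*

*Proof.* The following grammar generates $L_k$:
$$\begin{array}{lll}
S\to B_0{\dashv} & B_i\to aB_{i+1}\ \ (0\le i\le k-2) & B_{k-1}\to B_0b\mid Cb\\
C\to Ce\mid aC' & C'\to Cc\mid Dc & D\to eD'\\
D'\to De\mid Ue & U\to Vc & V\to Vc\mid Ve\mid\#.
\end{array}$$
The first symbol and the last two symbols of a string determine which production applies, so the grammar is unambiguous.

Only $S$ derives strings ending in $\dashv$, and only the $k$ symbols $B_i$ derive strings ending in $b$. These symbols derive no other strings. Among the remaining strings:

- one starting with $a$ can only come from $C$ and $C'$;
- one starting with $e$ can only come from $C'$ if it ends in $c$, and from $D$ and $D'$ otherwise;
- one starting with $\#$ can only come from $V$ and one of $U$, $D'$.

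So the overlap is at most $\max(k,2)=k$. □

**Lemma 4.** *If a linear grammar $G$ for $L_k$ has overlap $d$ and width $\ell$, then $d\ell\ge k$.*

*Proof.* Let $h=h_G$ and fix $m>\max(p_G,\ell)$. For integers $J,T\ge1$, put
$$z=e^m\#(ce^m)^{J+1},\qquad w_j=a^{j+(k-1)T}\,z\,b^T{\dashv}\quad(1\le j\le J).$$
Each $w_j$ is in $L_k$, and we fix a derivation tree for it. Call a constituent *long* if it contains $azb$. It then has the form $a^szb^t$ with $s\ge1$ and $1\le t\le T$, possibly followed by $\dashv$ when $t=T$. We count long constituents in three steps.

*(a) At most $(T+1)(J+kh)$ different strings occur as long constituents.* Put a long constituent in a context of its label of length at most $h$. This context can only add symbols $a$, $b$ and $\dashv$, and the resulting sentence has offset between $1$ and $J$. Therefore
$$1-h\le s-(k-1)t\le J+(k-1)h.\tag{1}$$
This leaves $J+kh$ values of $s$ for each $t$.

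*(b) Each tree has at least $(kT-\Lambda)/\ell$ different long constituents, where $\Lambda$ does not depend on $T$ or $j$.* Consider the lowest node with a long frontier. Since $|z|>\ell$, it has an internal son, whose frontier is not long. So $s\le\ell$ or $t\le\ell$ at this node. By (1) and $k\ge2$, the length of its frontier is bounded by such a number $\Lambda$. The root has a frontier of length at least $kT$, and each production shortens the frontier by at most $\ell$.

*(c) A long constituent $x$ cannot have the same label in the trees of $w_j$ and $w_{j'}$ if $j\ne j'$.* Suppose that it has label $A$ in both. Then $A$ has contexts with $uxv=w_j$ and $u'xv'=w_{j'}$. Apply Lemma 1 to $x$, marking the run $e^m$ before $\#$. The sentences $ux^{(i)}v$ and $u'x^{(i)}v'$ have the same blocks, and their offsets differ by $j-j'$. So two different blocks of $x^{(i)}$ are as long as the run before $\#$, which exceeds $2m$ for large $i$. However, if the companion contains a symbol other than $e$, all blocks have length at most $2m$. If it belongs to $e^*$, at most one block grows. This is a contradiction.

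Now count the pairs formed by a long constituent and its label. The three steps give
$$J\,\frac{kT-\Lambda}{\ell}\le d\,(T+1)(J+kh).$$
Letting $T\to\infty$ we get $Jk\le d\ell(J+kh)$. Letting $J\to\infty$ we get $k\le d\ell$. □

Without its end marker, $L_k$ is generated from $B_0$ with $k+6$ auxiliary symbols. So Lemmas 2, 3 and 4 together give the following theorem.

**Theorem 2.** *For every $k\ge2$, the least overlap of a linear grammar in normal form for the unambiguous linear language $L_k$ is exactly $k$. In particular, $L_k$ is not TSDL.*

*Moreover, let $n\ge8$ and $\ell\ge6$, and let $L$ range over the languages having a normal form grammar with $n$ auxiliary symbols. In the worst case, the least overlap of a linear grammar of width at most $\ell$ for $L{\dashv}$ lies between $\lceil (n-6)/\ell\rceil$ and $\lceil n/\lfloor\ell/6\rfloor\rceil$.*

## 4 Strong backward determinism in context-free languages

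### 4.1 Deterministic languages

Here the length of a constituent will tell the state in which an automaton starts to read it. Determinism then supplies the rest of the label. The difficulty is that a few input symbols may cause an unbounded part of the stack to be erased.

Let $L\subseteq\Sigma^*$ be deterministic context-free. We use a standard normal form (see [St01]): $L{\dashv}$ is accepted by empty stack by a deterministic pushdown automaton in which each move replaces the top symbol by at most two symbols, and each $\lambda$-move just erases the top symbol. We write stacks with the top on the right.

We recast this automaton as a machine with two kinds of states. In a *reading state*, it reads one symbol and pushes exactly one symbol, without consulting the stack. In a *popping state*, it pops one symbol and reads nothing.

The popping states are the old states. The reading states are a sink and the pairs $(q,Z)$ which have no $\lambda$-move. Let $\langle q,Z\rangle$ be the target of the $\lambda$-move of $(q,Z)$ if there is one, and the reading state $(q,Z)$ otherwise. Popping $Z$ in state $q$ leads to $\langle q,Z\rangle$, while popping a new dummy symbol leaves the state unchanged. If the old automaton reads $a$ at $(q,Z)$, enters $q'$ and replaces $Z$ by $\gamma$, then on reading $a$ in state $(q,Z)$ the machine

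- pushes $Z_1$ and enters $\langle q',Z_2\rangle$, if $\gamma=Z_1Z_2$;
- pushes the dummy and enters $\langle q',Z_1\rangle$, if $\gamma=Z_1$;
- pushes the dummy and enters $q'$, if $\gamma=\lambda$.

All other reading moves push the dummy and enter the sink. The machine starts with empty stack in the initial pair $s_0=(q_0,Z_0)$, which is a reading state because $L\neq\emptyset$. It accepts if, after reading the input, it pops its whole stack and is then in a popping state. It simulates the old automaton step by step, so it accepts $L{\dashv}$.

For a configuration $\kappa=(q,\gamma)$, let $\kappa\cdot x$ be the configuration just after the last symbol of $x$ is read, and let $\kappa\cdot\lambda=\kappa$. It is undefined only if the machine first has to pop an empty stack. We write $s\cdot x$ for $(s,\lambda)\cdot x$. Let $K$ be the number of reading states, and number them by a bijection $\nu$ onto $\{0,\dots,K-1\}$ with $\nu(s_0)=0$.

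**Definition 4.** *Let $\mu(\gamma)$ be the partial map which sends $q$ to the state reached from $(q,\gamma)$ by popping all of $\gamma$ without reading. The type of $(q,\gamma)$ is the pair $(q,\mu(\gamma))$. The profile of $\kappa$ is the partial map which sends each string $v$ over $\Sigma\cup\{\dashv\}$ with $|v|\le K$ to the type of $\kappa\cdot v$.*

There are finitely many types and profiles, and $\mu(\gamma\gamma')=\mu(\gamma)\circ\mu(\gamma')$. The type of $s_0\cdot w$ determines whether $w$ is accepted.

**Definition 5.** *Let $\kappa=(q,\gamma)$ with $\gamma\ne\lambda$. Cut $\gamma$ just below its top symbol. For each $v$ with $|v|\le K$ and $\kappa\cdot v$ defined, cut it also at the end of the prefix which has not been popped on the way to $\kappa\cdot v$. The resulting factorization $\gamma=\gamma_1\cdots\gamma_m$ into nonempty strings is the canonical factorization of $\kappa$.*

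Observe that $|\gamma_m|=1$, and that $m$ is bounded independently of $\kappa$.

**Lemma 5.** *Let $\gamma_1\cdots\gamma_m$ be the canonical factorization of $\kappa=(q,\gamma)$. Let $\kappa'=(q,\gamma'_1\cdots\gamma'_m)$, where each $\gamma_i'$ is nonempty, $\mu(\gamma'_i)=\mu(\gamma_i)$ and $|\gamma'_m|=1$. Then $\kappa'$ has the same profile as $\kappa$, and $\gamma'_1\cdots\gamma'_m$ is its canonical factorization.*

*Proof.* Fix $v$ with $|v|\le K$, and run the machine from $\kappa$ until it reaches $\kappa\cdot v$ or blocks. If it starts to pop some $\gamma_i$, then it pops all of $\gamma_i$ before reading again. Otherwise it would read the next symbol of $v$ with part of $\gamma_i$ left, and the prefix of $v$ read so far would define a cut inside $\gamma_i$.

Since $\mu(\gamma_i')=\mu(\gamma_i)$, the run from $\kappa'$ pops $\gamma'_i$ at the same point and reaches the same state. So the two runs push and pop the same new symbols. Either both block, or they end in configurations $(q',\gamma_1\cdots\gamma_j\eta)$ and $(q',\gamma'_1\cdots\gamma'_j\eta)$, where $\eta$ consists of new symbols. These have the same type and define corresponding cuts. The cuts below the top symbols correspond as well. □

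For a reading state $s$ and a profile $\theta$, define
$$X(s,\theta)=\{x\in\Sigma^+ : |x|\equiv\nu(s)\pmod K,\ \ s\cdot x\text{ has profile }\theta\}.$$
These languages are pairwise disjoint, since $|x|$ determines $s$, and then $x$ determines $\theta$. They will be our auxiliary symbols.

A product of languages is *unambiguous* if each of its strings factors in only one way. An *expansion* of a language expresses it as a finite disjoint union of unambiguous products, whose factors are terminals or languages $X(s,\theta)$. Finite disjoint unions and unambiguous products of languages with expansions have expansions.

**Lemma 6.** *Every $X(s,\theta)$ has an expansion in which each product ends with a terminal.*

*Proof.* For a type $t$ and a residue $\rho$ modulo $K$, let
$$Y(s,t,\rho)=\{x\in\Sigma^+ : |x|\equiv\rho \pmod K,\ \ s\cdot x\text{ has type }t\}.$$
Put $j=(\rho-\nu(s))\bmod K$. Apart from its strings of length at most $j$, this language is the disjoint union of the $X(s,\theta)v$ with $v\in\Sigma^j$ and $\theta(v)=t$. So it has an expansion.

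Let $Y_1(s,t,\rho)$ consist of those $x\in Y(s,t,\rho)$ for which the stack of $s\cdot x$ has one symbol. Take $x=x'a$ with $x'\neq\lambda$ and $|x|\equiv\rho$. It belongs to $Y_1(s,t,\rho)$ exactly when, from $s\cdot x'$, the machine pops its whole stack and reaches a reading state $s'$ such that $s'\cdot a$ has type $t$. This depends only on $a$ and the type of $s\cdot x'$. So $Y_1(s,t,\rho)$ is a disjoint union of terminals and languages $Y(s,t',\rho-1)a$. Hence it has an expansion whose products end with terminals.

Suppose now that $s\cdot x=(q,\gamma_1\cdots\gamma_m)$ with nonempty factors. Cut $x$ after the input symbols which pushed the top symbols of $\gamma_1,\dots,\gamma_m$. These stack symbols are not popped while $x$ is read. So we obtain $x=x_1\cdots x_m$ and reading states $s_1=s,s_2,\dots,s_m$ with
$$s_i\cdot x_i=(s_{i+1},\gamma_i)\quad(1\le i\le m),\qquad s_{m+1}=q.\tag{2}$$
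Conversely, (2) implies that $s\cdot x=(q,\gamma_1\cdots\gamma_m)$ and that the $x_i$ arise from these cuts.

For $x\in X(s,\theta)$, do this with the canonical factorization of $s\cdot x$. The *signature* of $x$ is the list of pairs $(t_i,\rho_i)$, where $t_i=(s_{i+1},\mu(\gamma_i))$ and $\rho_i=|x_i|\bmod K$. There are finitely many signatures. For one which occurs, all strings with this signature belong to
$$Y(s_1,t_1,\rho_1)\cdots Y(s_{m-1},t_{m-1},\rho_{m-1})\,Y_1(s_m,t_m,\rho_m).$$
By (2) and Lemma 5, every string in this product belongs to $X(s,\theta)$, and any way of factoring it in the product is the one induced by its canonical factorization. So the product is unambiguous, and consists exactly of the strings of $X(s,\theta)$ with that signature. The union over the signatures gives the required expansion. □

Apart from the strings $x{\dashv}$ with $|x|<K$, the language $L{\dashv}$ is the disjoint union of the $X(s_0,\theta)v{\dashv}$ such that $v\in\Sigma^*$, $|v|<K$ and $\theta(v{\dashv})$ is an accepting type. So it has an expansion too.

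Take an axiom for $L{\dashv}$, an auxiliary symbol for each $X(s,\theta)$, and a production for each product in their expansions. Every production ends with a terminal. By induction on the length of strings, every symbol generates its intended language, with exactly one tree per string. After deleting useless symbols, we have proved the following.

**Theorem 3.** *If $L$ is a deterministic context-free language, then $L{\dashv}$ has a strongly backward deterministic grammar.*

### 4.2 Unambiguous languages

Both constructions move the ends of a constituent in order to record its label. We now define languages in which moving an end creates more to be recorded.

Let $r\ge1$ and $k=2^r$. A *tag* is a string in $\{0,1\}^r$, which we read as an element of $\mathbb Z_k$. For $i\in\mathbb Z_k$, let
$$F_i=\{e^m\,ce^{m_0}\,ce^{m_1}\cdots ce^{m_{k-1}} : m,m_0,\dots,m_{k-1}\ge1,\ m=m_i\}.$$
Each $F_i$ has an unambiguous linear grammar, whose axiom we also write $F_i$.

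**Definition 6.** *The language $M_r$, over the seven symbols $[$, $]$, $0$, $1$, $c$, $e$, $\dashv$, is generated by*
$$S\to\alpha\,T_{\alpha+\beta}\,\beta{\dashv},\qquad T_i\to[\,\alpha\,T_{i+\alpha+\beta}\,\beta\ \alpha'\,T_{i+\alpha'+\beta'}\,\beta'\,]\ \mid\ [\,F_i\,],$$
*where $i\in\mathbb Z_k$ and $\alpha,\beta,\alpha',\beta'$ range over all tags.*

A sentence describes a binary tree, whose *vertices* are the factors going from an opening bracket to its partner. We keep the word *node* for derivation trees. A vertex has two tags, one just before it and one just after it. Its *value* is the sum of its tags and those of its proper ancestors. A leaf of value $i$ must enclose a string of $F_i$. The sentence determines the tree and the values, so $M_r$ is unambiguous.

From now on $G$ is an arbitrary grammar for $M_r$, and $d$ is its overlap. Let $p=p_G$ and $z=e^p(ce^p)^k$. The string $z$ belongs to every $F_i$.

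**Lemma 7.** *Let $x\in L(A)$ contain a vertex $v$ all of whose leaves enclose $z$. Then $v$ has the same value in all the sentences obtained by putting $x$ in a context of $A$.*

*Proof.* Suppose that two contexts give different values to $v$, and choose a leaf of $v$. The difference between its value and that of $v$ depends only on $x$. So the two contexts give this leaf different values $i$ and $i'$. Apply Lemma 1 to $x$, marking the first run $e^p$ of the leaf, and let $f$ be the companion.

Pumping produces sentences, so $f$ has as many opening as closing brackets. If it has any, some cyclic shift $f'$ of $f$ is well bracketed. Then $f^4$ contains $(f')^3$, and some sentence has three roots or three vertices with the same father. This is impossible, so $f$ has no brackets. A factor of a sentence without brackets contains a bounded number of symbols other than $e$. Hence $f\in e^*$.

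It follows that $x^{(2)}$ has the same brackets and tags as $x$. The first run of the leaf has grown, and at most one other run has changed. But $x^{(2)}$ yields a sentence in both contexts, so the runs numbered $i$ and $i'$ in that leaf must both have grown. This is a contradiction. □

Let $I(x,v)$ be the set of values given to $v$ in this way by the symbols $A$ with $x\in L(A)$. By Lemma 7,
$$|I(x,v)|\le d.\tag{3}$$

Let $\ell$ be the greatest length of a right-hand side of $G$, and let $H=\ell h_G$. Take the complete binary tree with leaves at depth $H$, each enclosing $z$. Every choice of its tags, which we call a *tagging*, gives a sentence. The positions of the brackets and tags are the same in all these sentences.

For each tagging, fix a derivation tree and take its lowest node whose frontier includes both brackets of the root vertex. The sons of this node divide its frontier into at most $\ell$ *pieces*. Each piece is a constituent or a single terminal, and none includes both of those brackets.

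**Definition 7.** *A vertex is broken if its two brackets lie in different pieces. An unbroken son of a broken vertex is whole. A piece is large if it contains a whole vertex. The shape of the tagging consists of the set of broken vertices and the set of intervals of positions occupied by large pieces. The size of the shape is its number of broken vertices.*

**Lemma 8.** *A shape of size $n$ has $n\ge1$ and exactly $n+1$ whole vertices. There are at most $4^n(17r)^{4n}$ shapes of size $n$.*

*Proof.* The root is broken, and so is every ancestor of a broken vertex. A constituent can be completed to a sentence with at most $h_G$ symbols, so each piece has at most $h_G$ brackets whose partners lie outside it. Thus $2n\le H$, and no leaf is broken. The broken vertices therefore form a subtree which contains the root and has $n+1$ unbroken sons. The number of such subtrees is at most the $n$th Catalan number, and hence at most $4^n$.

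Fix the subtree, and contract each whole vertex to one position. The sentence now has
$$2n+(n+1)+2r(2n+1)+1\le11rn$$
positions. The large pieces are at most $n+1\le2n$ disjoint intervals of these positions. They are determined by the set of their first positions and the set of their last positions. A set of size $a$ has at most $(3a/b)^b$ subsets of size at most $b$, for $1\le b\le a$. So each of the two sets can be chosen in at most $(17r)^{2n}$ ways. □

We say that a tagging *fits* a shape, not necessarily its own, if every whole vertex $u$ of the shape has its value in $I(x,u)$. Here $x$ is the string which the tagging puts in the large piece containing $u$. Large pieces are constituents, so every tagging fits its own shape.

**Lemma 9.** *Suppose that $d\le k$. A uniformly random tagging fits a given shape of size $n$ with probability at most $(d/k)^{n/16}$.*

*Proof.* At least $(n+1)/2$ broken vertices have a whole son. For each such vertex $v$, choose a whole son $u_v$, and let $P_v$ be the large piece containing it. The interval $P_v$ meets the interior of $v$ and misses one of its brackets. So it is disjoint from the tag of $v$ which lies beyond that bracket. Call this tag $\sigma_v$. A large piece which meets $\sigma_v$ must contain the position just before it or the position just after it, so at most two large pieces meet $\sigma_v$.

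Colour the large pieces white or black by independent fair choices. For each $v$, with probability at least $1/8$, the piece $P_v$ is white and all large pieces meeting $\sigma_v$ are black. So some colouring has this property for a set $V$ of at least $n/16$ vertices. In particular, $P_v$ is disjoint from $\sigma_{v'}$ for all $v,v'\in V$. The choice of $V$ depends only on the shape.

Now fix all tags except the $\sigma_v$ with $v\in V$. This fixes the string $x_v$ in each $P_v$ with $v\in V$, and hence the set $I(x_v,u_v)$. The value of $u_v$ is
$$\sigma_v+\sum_{\substack{v'\in V\\ v'\text{ proper ancestor of }v}}\sigma_{v'}+\text{a constant}.$$
This system is triangular with ones on the diagonal, so it defines a bijection of $\mathbb Z_k^V$. The values of the $u_v$ are therefore independent and uniform. By (3), they all lie in their sets with probability at most $(d/k)^{|V|}\le(d/k)^{n/16}$. This holds however the other tags are fixed. □

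We can now bound $d$. Suppose that $d\le k$, and put $\xi=4(17r)^4(d/k)^{1/16}$. Every tagging fits some shape of size at most $H$, so Lemmas 8 and 9 give
$$1\le\sum_{n=1}^{H}\xi^n.$$
Hence $\xi>1/2$. Since $8\cdot17^4<30^4$, we obtain $d>k/(30r)^{64}$. The same inequality is obvious if $d>k$. This proves our main result.

**Theorem 4.** *Every context-free grammar for the unambiguous language $M_r$ has overlap greater than $2^r/(30r)^{64}$. Consequently, unambiguous context-free languages over a fixed alphabet require arbitrarily large overlap, and strong backward determinism is not a normal form for them.*

For instance, every grammar for $M_{1000}$ derives some string from more than $2^{40}$ auxiliary symbols. We have not tried to optimize the constants.

## 5 Conclusions and future work

With an end marker, strong backward determinism costs no generative power for unambiguous linear languages or for deterministic languages. It does cost generative power for linear grammars of any fixed width, including those of [SN98], and for unambiguous context-free languages in general. In terms of inference, Theorem 4 gives languages for which no target grammar makes equal frontiers imply equal labels. This contrasts with the invertible and reversible normal forms, which exist for every context-free language.

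Theorem 4 shows that the overlap hierarchy of context-free languages is infinite, but we do not know whether each of its levels is strict. It would also be interesting to find a small language which needs overlap 2 in every context-free grammar. Finally, we have studied only the first condition in the definition of TSDL grammars. We leave open whether longer productions can achieve terminal distinguishability at the same time.
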